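# TEST FOR ARBITRARY GAUSSIAN GRAPHICAL MODELS: A CHI-SQUARE LIMIT IN HIGH DIMENSIONS AND THE OPTIMAL SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether $k$ given off-diagonal entries of a $p\times p$ precision matrix vanish, using $n$ independent Gaussian observations. We give a closed-form correction of the Wald statistic whose null law is asymptotically $\chi^2_k$ whenever $\limsup p/n<1$. The convergence is uniform over all zero patterns and all null covariance matrices, with no sparsity, decomposability or eigenvalue condition. We then show that, for every zero pattern and fixed error probabilities, the sample size needed to detect Kullback–Leibler distance $\rho\le1$ from the model is of order $p+\sqrt k/\rho$. An exact conditional version of the test attains this order. The leading constant is found when $\sqrt k/\rho=o(p)$, and when $k\to\infty$ and $p=o(\sqrt k/\rho)$. Finally, below the maximum likelihood threshold of the graph, no test has worst-case power above its size, however distant the alternatives are.

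*AMS 2000 subject classifications:* Primary 62H15; secondary 62E17, 62C20.

*Keywords and phrases:* precision matrix, goodness of fit, minimax testing, Stein's method, maximum likelihood threshold.

## 1. Introduction

Gaussian graphical models describe conditional dependence in genomics, brain imaging and spatial statistics by prescribing zeros in the precision matrix; see Dempster (1972) and Lauritzen (1996). Inference based on a graph can be misleading if the graph is wrong, so one wants to test it. In fixed dimension a single theory covers all graphs. The likelihood ratio and Wald statistics are asymptotically $\chi^2_k$, where $k$ is the number of missing edges, and distance $\rho$ from the model is detected with order $\sqrt k/\rho$ observations. This paper develops a theory for all graphs when the dimension is proportional to the sample size. There can then be order $n^2$ constraints and order $n^2$ nuisance parameters.

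### 1.1. Testing precision matrices

Let $X_1,\dots,X_n$ be i.i.d. $N_p(0,\Sigma)$ and $\Omega=\Sigma^{-1}=(\omega_{ij})$. Given a set $\mathcal S$ of $k\ge1$ unordered pairs of distinct indices, consider
$$H_0:\ \omega_{ij}=0\quad\text{for all }\{i,j\}\in\mathcal S. \tag{1.1}$$
The graph of the model has as edges the pairs outside $\mathcal S$.

Our starting point is Han and Wu (2020), who posed (1.1) for an arbitrary growing $\mathcal S$ with no structure on the rest of $\Omega$. They sum the squared entries of the inverse sample covariance matrix over $\mathcal S$ and propose calibration by half-sampling. Their limit theorem covers sub-Gaussian linear processes. It assumes $p=o(n)$, eigenvalues bounded above and below, and a further growth condition. For Gaussian data with $\Sigma=I$, that condition in their Theorem 4.1(i) reads $p^2k=o(n)$.

Other results use special structure. Jiang and Yang (2013) treat independence hypotheses with $p$ proportional to $n$, where the likelihood ratio has an explicit pivotal law. Cai and Ma (2013) find the minimax rate for $\Sigma=I$. Even in classical covariance problems, the $\chi^2$ approximation to the likelihood ratio requires $p=o(n^{1/2})$, or $p=o(n^{2/3})$ after Bartlett correction (He et al. (2021)). Chang et al. (2018), Le, Zhong and Leng (2022) and Zhai, Zhong and Wu (2026) allow $p>n$ under sparsity conditions. Exact tests for general graphs can be obtained by conditioning on the sufficient statistic, as in Lin et al. (2023), but conditioning does not say which statistic has optimal power.

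We construct one explicit statistic for all $\mathcal S$. Its null mean is exactly zero, and its null variance has an explicit unbiased estimator. After studentization it is asymptotically $\chi^2_k$ whenever $\limsup p/n<1$, uniformly in $\mathcal S$ and $\Sigma$.

The construction uses Wishart integration by parts, which goes back to Stein and to Haff (1979), carried out only in the directions that leave the sufficient statistic fixed. The correction terms are derivatives of the volumetric barrier of Vaidya (1996) and Anstreicher (2000). The limit theorem uses a Stein kernel, as in Nourdin and Peccati (2012).

### 1.2. The sample size needed to test a graph

For fixed error probabilities and $\rho\le1$, we prove that the minimax sample size is of order $p+\sqrt k/\rho$. Up to constants, the graph matters only through its numbers of vertices and missing edges.

The term $\sqrt k/\rho$ comes from a random-sign prior, as in Cai and Ma (2013). Obstructions related to the term $p$ were found by Eldan (2015) for estimating an entry of $\Omega$, and by Bradic, Fan and Zhu (2022) for non-sparse regression. We prove an exact finite-sample obstruction. Worst-case power cannot exceed size below the maximum likelihood threshold, the graph parameter studied by Buhl (1993), Uhler (2012) and Bernstein et al. (2024). We also show that this threshold exceeds $p-26\sqrt k$.

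### 1.3. Organization of the paper

Section 2 defines the statistic and gives its null distribution. Section 3 treats power and optimality. Proofs are in Appendix A, and the standard tools that they use are in Appendix B.

### 1.4. Notation

We write $|\cdot|$, $|\cdot|_F$ and $\|\cdot\|$ for the Euclidean, Frobenius and operator norms. For symmetric matrices, $\langle A,A'\rangle=\operatorname{tr}(AA')$ and $A\circ A'=(AA'+A'A)/2$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Total variation distance is $d_{TV}$. Constants $c,C>0$ may change from line to line and never depend on $n$, $p$, $\Sigma$ or the hypothesis.

## 2. Testing a Given Substructure of the Precision Matrix

### 2.1. Overview

We treat any linear hypothesis
$$H_0:\ \Omega\in\mathcal L, \tag{2.1}$$
where $\mathcal L$ is a linear space of symmetric matrices containing a positive definite matrix. Let $\mathcal N=\mathcal L^\perp$ have dimension $k\ge1$. Let $q\le p$ be the dimension of the sum of the column spaces of the matrices in $\mathcal N$. For (1.1), $\mathcal N$ consists of the symmetric matrices supported on $\mathcal S$, and $q\le 2k$ is the number of variables that appear in $\mathcal S$.

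Put
$$S=\sum_{i=1}^nX_iX_i^T,\qquad \nu=n-p\ge2,\qquad \beta=(\nu-1)/2 .$$
If the mean is unknown, center the data and replace $n$ by $n-1$.

Let $N_1,\dots,N_k$ be an orthonormal basis of $S^{-1/2}\mathcal NS^{-1/2}$. Define
$$M=\sum_aN_a^2,\qquad t_{abc}=\operatorname{tr}(N_aN_bN_c),\qquad t(z)=\Big(\sum_ct_{abc}z_c\Big)_{a,b\le k},$$
and let the vector $e$ and the $k\times k$ matrix $B$ have entries
$$e_a=\operatorname{tr}\{(I+2M/\beta)N_a\},\qquad B_{ab}=4\operatorname{tr}(MN_aN_b)+2\sum_c\operatorname{tr}(N_aN_cN_bN_c)-4\sum_{c,d}t_{acd}t_{bcd}. \tag{2.2}$$
The statistic and its variance estimator are
$$T=\beta|e|^2-k-\frac{\operatorname{tr}B}{\beta},\qquad \hat\sigma^2=k+\frac{\operatorname{tr}B}{\beta}+\Big|I_k+\frac B\beta-2t(e)\Big|_F^2. \tag{2.3}$$
Neither depends on the choice of basis. The term $\beta\sum_a(\operatorname{tr}N_a)^2$ is the usual Wald statistic with $n$ replaced by $n-p-1$. Our corrected version is
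$$\hat W=k+\sqrt{2k}\,T/\hat\sigma. \tag{2.4}$$
It requires neither a fit of the model nor resampling.

To explain (2.3), call $\mathcal F=\{S'\succ0:S'-S\in\mathcal N\}$ the *fiber* of $S$. The fiber is sufficient under $H_0$, and the conditional null density of $S$ on it is $f\propto(\det S)^\beta$. In affine coordinates on $\mathcal F$, let $(g^{ab})$ be the inverse Hessian of $-\log\det$. Then
$$T=\frac1{\beta f}\sum_{a,b}\partial_a\partial_b(g^{ab}f).$$
An alternative multiplies $f$ by the exponential of a linear function. Two integrations by parts therefore turn $\mathsf ET$ into the expectation of a positive definite quadratic form in the violated constraints, with no bias term.

### 2.2. Asymptotic properties

Let $m=\min(k,q)$, $\eta=m/\beta$ and
$$\bar\sigma^2=k(1+6\eta)+k\big\{1+6\eta+2\sqrt{\eta(1+6\eta)}\big\}^2. \tag{2.5}$$
Thus $\bar\sigma\le C\sqrt k(1+\eta)$, and $\bar\sigma^2/(2k)\to1$ as $\eta\to0$.

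**Theorem 2.1.** *Let $n\ge p+2$. Under (2.1), both conditionally on the fiber and unconditionally,*
$$\mathsf ET=0,\qquad k\le \mathsf ET^2=\mathsf E\hat\sigma^2\le\bar\sigma^2 .$$
*If (2.1) is false, then $\mathsf ET>0$.*

**Assumption 2.1.** *For a fixed constant $C_*$, $q\le C_*(n-p)$.*

This holds for every hypothesis if $p\le(1-\epsilon)n$ with $\epsilon>0$ fixed. It also permits $p/n\to1$ when the hypothesis involves few variables.

**Theorem 2.2.** *Suppose that Assumption 2.1 and the null hypothesis (2.1) hold. As $n-p\to\infty$,*
$$\sup_x\big|\mathsf P(\hat W\le x)-\mathsf P(\chi_k^2\le x)\big|\to0, \tag{2.6}$$
*uniformly in $p$, $\mathcal L$ and $\Sigma$. Moreover, with $C$ depending only on $C_*$,*
$$d_{TV}\big(T/(\mathsf ET^2)^{1/2},\,N(0,1)\big)\le C\{k^{-1/2}+(n-p)^{-1/2}\}. \tag{2.7}$$

Let $\phi_\alpha$ be the test that rejects when $\hat W$ exceeds the upper $\alpha$-quantile of $\chi_k^2$. Under Assumption 2.1 its size tends to $\alpha$ uniformly.

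**Remark 2.1.** The weighted $\chi^2$ approximation of Han and Wu (2020) has weights that depend on $\Sigma$. The reference law in (2.6) depends only on $k$. This is so even though $S/n$ need not be consistent in operator norm.

### 2.3. The exact distribution of $T$

The null law of $S$ given $\mathcal F$ is log-concave and free of unknown parameters. Let $c_\alpha(\mathcal F)$ be the upper $\alpha$-quantile of $T$ under this law, and put $\phi_\alpha^*=\mathbf 1\{T>c_\alpha(\mathcal F)\}$.

On each fiber $T$ is a rational function, and it is nonconstant by Theorem 2.1. Its law therefore has no atoms, and $\phi_\alpha^*$ has size exactly $\alpha$ for every $n\ge p+2$. Chebyshev's inequality gives
$$c_\alpha(\mathcal F)\le\bar\sigma/\sqrt\alpha. \tag{2.8}$$

## 3. Power Analysis and the Optimal Sample Size

We measure lack of fit by
$$\mathcal K(\Sigma)=\inf_{K\in\mathcal L,\ K\succ0}\mathrm{KL}\{N(0,\Sigma)\,\|\,N(0,K^{-1})\}.$$
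Fix $\alpha,\gamma>0$ with $\alpha+\gamma<1$. Constants in this section depend only on $\alpha$ and $\gamma$.

**Theorem 3.1.** *Consider (2.1), and let $0<\rho\le1$.*

*(i) If $(n-p)\rho\ge C\sqrt k\,\{1+q/(n-p)\}$, then both $\phi_\alpha$ and $\phi^*_\alpha$ have power at least $1-\gamma$ at every $\Sigma$ with $\mathcal K(\Sigma)\ge\rho$.*

*(ii) If $k\to\infty$, $q=o(n-p)$ and $(n-p)\rho\sqrt{2/k}\to s\in(0,\infty)$, then*
$$\liminf\ \inf_{\mathcal K(\Sigma)\ge\rho}\mathsf E_\Sigma\phi_\alpha\ge\Phi(s-z_\alpha).$$

The remaining results concern zero patterns. Let $\operatorname{mlt}(\mathcal S)$ be the maximum likelihood threshold of (1.1), that is, the smallest sample size at which the maximum likelihood estimator under $H_0$ exists almost surely.

**Theorem 3.2.** *Consider (1.1). If $n<\operatorname{mlt}(\mathcal S)$, then for every test $\phi$ and every $\rho<\infty$,*
$$\inf_{\mathcal K(\Sigma)\ge\rho}\mathsf E_\Sigma\phi\le\sup_{H_0}\mathsf E_\Sigma\phi .$$
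*Moreover, $\operatorname{mlt}(\mathcal S)>p-26\sqrt k$.*

Let $n^*$ be the smallest $n$ for which some test of (1.1) has size at most $\alpha$ and power at least $1-\gamma$ throughout $\{\mathcal K(\Sigma)\ge\rho\}$.

**Theorem 3.3.** *Let $0<\rho\le1$ and $n_0=\sqrt k/\rho$. For every $p$ and every $\mathcal S$,*
$$\max\{c(p+n_0),\ p-26\sqrt k\}\ \le\ n^*\ \le\ p+C(n_0+\sqrt{qn_0}). \tag{3.1}$$
*In particular, $n^*\asymp p+\sqrt k/\rho$. Along any sequence of such problems:*

*(i) if $n_0=o(p)$, then $n^*/p\to1$;*

*(ii) if $k\to\infty$ and $q=o(n_0)$, then*
$$n^*-p\sim(z_\alpha+z_\gamma)\sqrt{k/2}\,/\rho .$$

**Example 3.1.** For a cycle, a lattice or any other graph with $k\asymp p^2$, we have $n^*\asymp p/\rho$. If $\mathcal S$ is a perfect matching and $\rho$ is fixed, the classical formula suggests that order $\sqrt p$ observations suffice. In fact $n^*=p+O(p^{3/4})$, and with at most $p-19\sqrt p$ observations no test has worst-case power above its size.

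**Remark 3.1.** Gaussianity is used throughout. We do not determine the leading constant of $n^*$ when $p$, $q$ and $n_0$ have the same order. Nor do we know whether the term $\sqrt{qn_0}$ in (3.1) can be removed.

## APPENDIX A: PROOFS OF THE MAIN RESULTS

We begin with two reductions. The statistics are built from traces of products of the matrices $S^{-1}A$, $A\in\mathcal N$. They are therefore invariant under $X_i\mapsto GX_i$, $\mathcal N\mapsto G\mathcal NG^T$ for invertible $G$, and so is $\mathcal K$. For the same reason, $S^{-1/2}\mathcal NS^{-1/2}$ may be replaced by $R^{-1}\mathcal NR^{-T}$ for any $R$ with $RR^T=S$.

Rotate so that $\mathcal N$ is supported on the leading $q\times q$ block. The statistics then depend only on the Schur complement $S_{11\cdot2}\sim W_q(\nu+q,\Omega_{11}^{-1})$. Passing to this matrix preserves $\nu$, $k$ and the conditional laws on fibers. It also preserves $\mathcal K$, by the chain rule, because $H_0$ constrains only the conditional covariance of the first block given the second.

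*Until the end of the proof of Theorem 3.1, we therefore assume $p=q$ and $\Sigma=I$.* The space $\mathcal N$ is arbitrary, and $H_0$ holds exactly when $I\perp\mathcal N$.

### A.1. Deterministic bounds

Call a tuple $\mathbf N=(N_1,\dots,N_k)$ of symmetric matrices *contractive* if $N(z):=\sum_az_aN_a$ satisfies $|N(z)|_F\le|z|$ for all $z$. Orthonormal tuples are contractive. We regard $M$, $t$ and $B$ as polynomials in $\mathbf N$, and write $P^\perp A=A-\sum_c\langle A,N_c\rangle N_c$.

For a symmetric $Y$, move $S$ along $S_s=R_sR_s^T$ with $R_s=S^{1/2}\exp(sY/2)$. Symmetric orthonormalization of the matrices $\exp(-sY/2)N_a\exp(-sY/2)$ gives an orthonormal basis for $S_s$ whose derivative at $s=0$ is
$$\dot N_a=-P^\perp(Y\circ N_a). \tag{A.1}$$
Hence the derivative of $\operatorname{tr}B$ in the direction $Y=N(z)$ is
$$h^Tz:=-\sum_a\langle G_a,P^\perp(N(z)\circ N_a)\rangle, \tag{A.2}$$
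where
$$G_a=\frac{\partial\operatorname{tr}B}{\partial N_a}=16M\circ N_a+8\sum_cN_cN_aN_c-24\sum_{c,d}t_{acd}N_cN_d .$$
This defines $h\in\mathbb R^k$ as another polynomial in $\mathbf N$.

**Lemma A.1.** *For contractive $\mathbf N$,*
$$\|M\|\le m,\qquad |t(z)|_F\le\sqrt m\,|z|,\qquad \|B\|\le10m,\qquad |h|\le Cm^{3/2}k^{1/2}. \tag{A.3}$$
*The derivatives of $t$, $B$ and $h$ in any contractive direction satisfy the same bounds up to an absolute factor. For orthonormal $\mathbf N$, $0\preceq B\preceq6mI$.*

*Proof.* Contractivity gives $|N_a|_F\le1$ and the Bessel inequality $\sum_a\{\operatorname{tr}(AN_a)\}^2\le|A|_F^2$. For a unit vector $y$, the first gives $y^TMy\le k$. Applying the second to $yy_j^T$, with $y_j$ running through an orthonormal basis of $\mathbb R^q$, gives $y^TMy\le q$. Thus $\|M\|\le m$, and for symmetric $A$,
$$\sum_{a,b}\{\operatorname{tr}(AN_aN_b)\}^2\le\sum_a|AN_a|_F^2=\operatorname{tr}(MA^2)\le m|A|_F^2. \tag{A.4}$$
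The bounds for $t$ and $B$ follow. Pairing each term of $G_a$ with $A$ and using (A.4) and Cauchy–Schwarz gives $|G_a|_F\le48m$. Also $\sum_a|N(z)\circ N_a|_F\le\sqrt{km}\,|z|$. This bounds $h$.

The contractive tuples form the unit ball of a norm. If a polynomial of bounded degree is bounded on a unit ball, then its homogeneous parts and, by polarization, its derivative obey the same bound up to a factor depending only on the degree. This proves the second claim.

For orthonormal $\mathbf N$,
$$z^TBz=2\operatorname{tr}\{MN(z)^2\}+4\sum_c|P^\perp(N(z)\circ N_c)|_F^2\in[0,6m|z|^2].$$
This last estimate is the familiar Hessian bound for the volumetric barrier. $\square$

### A.2. Integration by parts on a fiber

Define
$$\theta_a=\tfrac12\operatorname{tr}(SN_a),\qquad \lambda=|\theta|^2/\beta,\qquad \tilde e=e-\theta/\beta,\qquad Z=N(\tilde e).$$
Then $\theta=0$ exactly when $H_0$ holds. Let $\tilde T$ and $\tilde\sigma$ be given by (2.3) with $\tilde e$ in place of $e$. Put
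$$J=I_k+B/\beta-2t(\tilde e),\qquad \Gamma=2\beta|\tilde e|^2+2\tilde e^TB\tilde e-2\beta\operatorname{tr}Z^3+h^T\tilde e/\beta. \tag{A.5}$$

**Lemma A.2.** *The following statements hold conditionally on each fiber, and unconditionally.*

*(a) $\mathsf E\tilde TF(\tilde T)=\mathsf E\Gamma F'(\tilde T)$ for every $C^1$ function $F$ with bounded derivative. Moreover,*
$$\beta\,\mathsf E|Z|_F^2\le k(1+6\eta),\qquad k\le\mathsf E\tilde T^2=\mathsf E\tilde\sigma^2\le\bar\sigma^2.$$

*(b) $\mathsf E|Z^2|_F^2\le C\eta(1+\eta)\,\mathsf E|Z|_F^2$.*

*(c) If $H_0$ is false, there is a random variable $\zeta$ such that*
$$T=\tilde T+2\zeta\sqrt\lambda+\lambda,\qquad \mathsf E\zeta\sqrt\lambda=0,\qquad \mathsf E\zeta^2\le2+10\eta .$$
*Also $|\hat\sigma-\tilde\sigma|\le2\sqrt{\eta\lambda}$.*

*Proof.* Use affine coordinates $x$ on the fiber, write subscripts on $u,v,U$ for derivatives, and sum over repeated indices. Let
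$$u=-\log\det S,\qquad g=\nabla^2u,\qquad v=\log\det g,\qquad U=\beta u+v+\tfrac12\operatorname{tr}S.$$
The conditional density is $f\propto\exp(-\beta u-\operatorname{tr}S/2)$. Set $\delta V=-\operatorname{div}(fV)/f$ for a vector field $V$.

All the fields below are independent of the choice of affine coordinates. To evaluate them at $S$, we may use the coordinates $S+\sum_ax_aS^{1/2}N_aS^{1/2}$. At $x=0$, direct differentiation gives
$$u_a=-\operatorname{tr}N_a,\qquad g=I_k,\qquad u_{abc}=-2t_{abc},$$
$$v_a=u_{acc}=-2\operatorname{tr}(MN_a),\qquad v_{ab}=u_{abcc}-u_{acd}u_{bcd}=B_{ab}.$$
Therefore $\nabla U=-\beta\tilde e$ and $\nabla^2U=\beta I_k+B$ at that point.

Symmetry of $u_{abc}$ gives $\partial_ag^{ab}=-g^{bc}v_c$. Hence, for a covector field $w$,
$$\delta(g^{-1}w)=g^{ab}(U_aw_b-\partial_aw_b). \tag{A.6}$$

There are no boundary terms. Indeed, the fiber is bounded because $\mathcal L$ contains a positive definite matrix. At its boundary $u\to\infty$, whereas $g^{ab}u_au_b\le p$ everywhere. Inserting a smooth cutoff $\chi(u/R)$ and letting $R\to\infty$ shows that $\mathsf E\delta V=0$ whenever $V^TgV$ and $\delta V$ are bounded. This applies to every field used below: in the coordinates adapted to each point, its components and derivatives are polynomials in the bounded quantities $N_a$, $\theta$ and, when needed, $\theta/|\theta|$.

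It follows that $\mathsf E(F\delta V)=\mathsf E\partial_VF$. The identity
$$\partial_V\delta V=\beta V^TgV+\delta(\partial_VV)+\partial_aV^b\,\partial_bV^a$$
then yields
$$\mathsf E(\delta V)^2=\mathsf E\{\beta V^TgV+\partial_aV^b\,\partial_bV^a\}. \tag{A.7}$$

(a) Take $V=g^{-1}\nabla U/\beta$. At the chosen point $V=-\tilde e$ and $\partial_aV^b=J_{ab}$, and (A.6) gives $\delta V=\tilde T$. Differentiating $\tilde T=\beta^{-1}g^{ab}U_aU_b-k-\operatorname{tr}B/\beta$ gives
$$\nabla\tilde T=-2(\beta I_k+B)\tilde e+2\beta\,t(\tilde e)\tilde e-h/\beta.$$
Thus $\partial_V\tilde T=\Gamma$, which proves the first identity.

In particular $\mathsf E\tilde T=0$, so $\beta\mathsf E|\tilde e|^2=k+\mathsf E\operatorname{tr}B/\beta\le k(1+6\eta)$. Since $J$ is symmetric, (A.7) gives
$$\mathsf E\tilde T^2=\mathsf E(\beta|\tilde e|^2+|J|_F^2)=\mathsf E\tilde\sigma^2\ge k.$$
The upper bound follows from $|J|_F\le\sqrt k(1+6\eta)+2\sqrt m\,|\tilde e|$.

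(b) Take $w_a=\operatorname{tr}(Z^3N_a)$ in (A.6). In fixed coordinates with basis $A_a\in\mathcal N$, this field is
$$w_a=-\operatorname{tr}\{(S^{-1}V^cA_c)^3S^{-1}A_a\},$$
with $V$ as in (a). Differentiating its four factors $S^{-1}$ and its three factors $V$ gives
$$\beta\,\mathsf E\operatorname{tr}Z^4=\mathsf E\{2\operatorname{tr}(MZ^3)+2\operatorname{tr}(Z^2N_aZN_a)+\operatorname{tr}(JQ)\},$$
where $Q_{ab}=2\operatorname{tr}(Z^2N_aN_b)+\operatorname{tr}(ZN_aZN_b)$.

We have $0\preceq Q\preceq3(\operatorname{tr}(Z^2N_aN_b))_{a,b}$. So (A.4) gives $\operatorname{tr}Q\le3m|Z|_F^2$ and $|Q|_F\le3\sqrt m\,|Z^2|_F$. It also bounds the first two terms on the right, together, by $4m|Z|_F|Z^2|_F$. Consequently
$$\mathsf E|Z^2|_F^2\le3\eta(1+6\eta)\mathsf E|Z|_F^2+10\eta\,\mathsf E(|Z|_F|Z^2|_F).$$
The last term is at most $\frac12\mathsf E|Z^2|_F^2+50\eta^2\mathsf E|Z|_F^2$, which proves (b).

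(c) Let $y=\theta/|\theta|$ and $\zeta=\sqrt\beta\,\tilde e^Ty$. The decomposition of $T$ is immediate. The covector $\theta=\nabla\operatorname{tr}S/2$ is constant in fixed coordinates. Hence (A.6) with $w=\theta$ gives $\mathsf E\zeta\sqrt\lambda=\mathsf E\tilde e^T\theta=0$.

Now take $V=g^{-1}\theta/(\theta^Tg^{-1}\theta)^{1/2}$. At the chosen point,
$$\delta V=-\sqrt\beta\,\zeta+\operatorname{tr}N(y)^3,\qquad (\partial_aV^b)_{a,b}=t(y)(2I_k-yy^T).$$
By (A.7), $\mathsf E(\delta V)^2\le\beta+4m$. Since $|\operatorname{tr}N(y)^3|\le1\le m$, we get $\mathsf E\zeta^2\le2+10\eta$. Finally, $|\hat\sigma-\tilde\sigma|\le2|t(\theta)|_F/\beta\le2\sqrt{\eta\lambda}$. $\square$

*Proof of Theorem 2.1.* Under $H_0$, $\tilde T=T$ and $\tilde\sigma=\hat\sigma$, so Lemma A.2(a) applies. Otherwise, parts (a) and (c) give $\mathsf ET=\mathsf E\lambda>0$. $\square$

### A.3. The limit law

**Lemma A.3.** *Suppose that Assumption 2.1 holds, and let $\sigma^2=\mathsf E\tilde T^2$. Whether or not $H_0$ holds,*
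$$d_{TV}(\tilde T/\sigma,N(0,1))+\mathsf E|\tilde\sigma^2/\sigma^2-1|\le C(k^{-1/2}+\nu^{-1/2}).$$

*Proof.* We may assume that $\nu$ is large. We have $m\le p\le C\beta$ and $k\le p^2$. Differentiate along (A.1) with $|Y|_F=1$. The tuple $\dot{\mathbf N}$ is contractive, and $\sum_a|\dot N_a|_F^2\le m$. Pairing $\dot M$ with an arbitrary symmetric matrix and using (A.4) gives $|\dot M|_F\le2m$.

Write $\tilde e_a=\langle A,N_a\rangle$, where $A=I+2M/\beta-R_s^TR_s/(2\beta)$. At $s=0$,
$$\dot A=\frac{2\dot M}\beta-\frac{Y\circ S}{2\beta},\qquad \dot{\tilde e}_a=\langle\dot A-Y\circ(A-Z),N_a\rangle,\qquad \dot Z=N(\dot{\tilde e})-P^\perp(Y\circ Z).$$
Put
$$D=1+\|S\|/\beta+|Z|_F+\sqrt{k/\beta},\qquad H=\sqrt k+\sqrt\beta\,(|Z|_F+|Z^2|_F).$$
The preceding formulas and Lemma A.1 give
$$|\dot{\tilde e}|+|\dot Z|_F\le CD,\qquad |J|_F\le CH,\qquad|\dot J|_F\le C\sqrt\beta\,D.$$

In $\Gamma$, the derivatives of the two quadratic terms are at most $C\beta|Z|_FD$. That of the cubic term is at most $C\beta|Z^2|_FD$, and that of the last term is at most $C\sqrt{\beta k}\,D$. Also $|\operatorname{tr}\dot B|/\beta\le Ck$. Hence, for $F=\Gamma$ and for $F=\tilde\sigma^2$,
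$$|\dot F|\le C\sqrt\beta\,HD. \tag{A.8}$$
Lemma A.2(a), (b) and Lemma B.2 give
$$\mathsf EH^2\le Ck,\qquad \mathsf ED^2\le C(1+k/\beta).$$

Now regard $F$ as a function of the standard Gaussian data matrix $X$, with $S=X^TX$. A perturbation $\dot X$ induces $Y=S^{-1/2}\dot SS^{-1/2}$, and $|Y|_F\le2\|S^{-1}\|^{1/2}|\dot X|_F$. By Lemma B.1(a) and (A.8),
$$\mathsf E|F-\mathsf EF|\le C\,\mathsf E\{(\beta\|S^{-1}\|)^{1/2}HD\}.$$
By Lemma B.2, $\beta\|S^{-1}\|\le C$ outside an event of probability $2^{-\nu}$. Since $|Z|_F\le C\sqrt p\,(1+\|S\|/\beta)$, the integrand has $L^2$ norm at most polynomial in $\nu$. The exceptional event therefore contributes $O(1)$, and
$$\mathsf E|F-\mathsf EF|\le C(\sqrt k+k/\sqrt\beta).$$
Both choices of $F$ have mean $\sigma^2\ge k$. Lemmas A.2(a) and B.1(c) finish the proof. $\square$

*Proof of Theorem 2.2.* The bound (2.7) is contained in Lemma A.3. For (2.6), it suffices to consider sequences along which either $k\to\infty$ or $k$ is constant. If $k\to\infty$, Lemma A.3 gives $T/\hat\sigma\Rightarrow N(0,1)$, which is also the limit of $(\chi_k^2-k)/\sqrt{2k}$.

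If $k$ is constant, then $\eta=O(1/\beta)$ and $B,t,h$ are bounded. Lemma A.2 gives $\mathsf E|Z|_F^2=O(\beta^{-1})$ and $\mathsf E|Z^2|_F^2=O(\beta^{-2})$. Thus $\hat\sigma^2\to2k$ in probability and, by (A.5),
$$\mathsf E|\Gamma-2(T+k)|\to0.$$
Since $T$ is bounded in $L^2$, every subsequential limit $T_\infty$ satisfies
$$\mathsf E\{T_\infty\exp(isT_\infty)\}=2is\,\mathsf E\{(T_\infty+k)\exp(isT_\infty)\}.$$
This differential equation identifies its characteristic function as $\exp(-isk)(1-2is)^{-k/2}$. Hence $\hat W\Rightarrow\chi^2_k$. In both cases the limit is continuous, so the distribution functions converge uniformly. $\square$

### A.4. Power

For $0<\rho\le1$, let $d_\rho\in(0,1)$ solve $d_\rho^2=4\rho(1-d_\rho)$. Then $d_\rho^2\ge\rho/2$, and $d_\rho^2\sim4\rho$ as $\rho\to0$.

**Lemma A.4.** *If $\nu\ge4$ and $\mathcal K(\Sigma)\ge\rho$, then $\lambda\ge1/\xi$ for a positive random variable $\xi$ with*
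$$\mathsf E\xi\le\frac{2}{(\nu-3)d_\rho^2},\qquad \operatorname{Var}(\log\xi)\le\frac4\beta .$$

*Proof.* Write the projection of $I$ onto $\mathcal N$ as $dA$, where $|A|_F=1$ and $\operatorname{tr}A=d>0$. If $d<1$, then $I-dA$ is a positive definite element of $\mathcal L$, and so
$$\mathcal K(\Sigma)\le\frac12\sum_{l\ge2}\frac{d^l}l\le\frac{d^2}{4(1-d)}.$$
Therefore $d\ge d_\rho$ in all cases.

Let $D_A=\operatorname{tr}(S^{-1}AS^{-1}A)$. The matrix $S^{-1/2}AS^{-1/2}/\sqrt{D_A}$ is a unit element of the span of the $N_a$, so $|\theta|^2\ge d^2/(4D_A)$. Take $\xi=4\beta D_A/d^2$. Lemma B.2 gives
$$\mathsf E\xi=\frac{2\{(\nu-1)/d^2+1\}}{\nu(\nu-3)}\le\frac2{(\nu-3)d_\rho^2}.$$
In the direction $S^{1/2}YS^{1/2}$, the derivative of $\log D_A$ is at most $2|Y|_F$ in absolute value. The Hessian of the negative Wishart log density in that direction is $\beta|Y|_F^2$. Lemma B.1(b) gives the variance bound. $\square$

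*Proof of Theorem 3.1.* The test $\phi_\alpha$ rejects when $T>c_k\hat\sigma$. Here $c_k$ is the upper $\alpha$-quantile of $(\chi^2_k-k)/\sqrt{2k}$; it is bounded in $k$ and tends to $z_\alpha$. Lemma A.2(c) implies that, for $0<\epsilon<1$,
$$T-c_k\hat\sigma\ge\tilde T-c_k\tilde\sigma+(1-\epsilon)\lambda-C(\zeta^2+\eta)/\epsilon. \tag{A.9}$$
The same inequality holds with $c_k$ replaced by zero.

(i) The hypothesis ensures $\nu\ge6$ once its constant is large. By Lemmas A.2 and A.4 and Markov's inequality, with probability at least $1-\gamma$,
$$|\tilde T|+\tilde\sigma+\zeta^2\le C'\sqrt k(1+\eta),\qquad \lambda\ge c'\nu\rho .$$
Since $\eta\le4q/\nu$, (A.9) with $\epsilon=1/2$ and (2.8) show that both tests reject on this event.

(ii) Now $\eta\to0$, so $\sigma^2\le2k(1+o(1))$. Since $k\le q^2$, we also have $\rho\to0$. Lemma A.4 and Jensen's inequality give $\lambda\ge2\nu\rho(1-o_P(1))$. Therefore $\lambda/\sigma\ge s-o_P(1)$.

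By Lemma A.3, $(\tilde T-c_k\tilde\sigma)/\sigma\Rightarrow N(-z_\alpha,1)$. Also $(\zeta^2+\eta)/\sigma\to0$ in probability. Divide (A.9) by $\sigma$, take limits, and let $\epsilon\downarrow0$. All the bounds used are uniform in $\Sigma$. $\square$

### A.5. Lower bounds

We now return to (1.1) in the original coordinates. The data matrix $X$ is $n\times p$.

*Proof of Theorem 3.2.* The maximum likelihood estimator fails to exist exactly when
$$XK=0\quad\text{for some nonzero positive semidefinite }K\in\mathcal L. \tag{A.10}$$
Indeed, such a $K$ is a direction of unbounded likelihood. If there is none, the likelihood has compact upper level sets.

*Step 1: a mixture of singular laws that has a density.* If $n<\operatorname{mlt}(\mathcal S)$, the set of $X$ satisfying (A.10) has positive measure. A semialgebraic set is a finite union of connected real analytic manifolds (Bochnak, Coste and Roy (1998), Section 2.9). Apply this to the positive semidefinite elements of $\mathcal L$ of each nonzero rank. Let $\Pi=\Pi_K$ be the orthogonal projection onto $\ker K$. For one of these manifolds $\mathcal C$, the analytic map
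$$F:\mathcal C\times\mathbb R^{n\times p}\to\mathbb R^{n\times p},\qquad F(K,G)=G\Pi_K,$$
has an image of positive measure. By Sard's theorem $F$ is a submersion somewhere. By analyticity and connectedness it is a submersion almost everywhere.

Choose an open subset of $\mathcal C$ on which a fixed column of $K$ is nonzero, and normalize that column to a unit vector $y=y(K)$. Give $K$ a continuous density with compact support in this subset. Let $G$ be an independent standard Gaussian matrix.

*Step 2: null and alternative mixtures with the same limit.* Let $w=(1,\dots,1)^T$. For small $s>0$, define
$$R_s^{0}=(I+s^{-2}K)^{-1/2}=\Pi+s(s^2I+K+\Pi)^{-1/2}(I-\Pi),$$
$$R_s^{1}=\{\Pi+s(I-\Pi-yy^T)+s^3yy^T\}(I+swy^T)^{-1}.$$
As functions of $K$, both converge to $\Pi_K$ locally in $C^1$. By Lemma B.3, the laws of $GR_s^0$ and $GR_s^1$ converge in total variation to the same law.

Given $K$, the rows of $GR_s^0$ are i.i.d. Gaussian with precision matrix $I+s^{-2}K\in\mathcal L$. The rows of $GR_s^1$ have precision matrix
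$$s^{-6}(y+sw)(y+sw)^T+O(s^{-2}).$$
For fixed $K$ and small $s$, every coordinate of $y+sw$ has modulus at least $s$. Hence the partial correlation $r_{ij}$ of a pair in $\mathcal S$ satisfies $r_{ij}^2\to1$.

The Kullback–Leibler distance to the larger model $\{\omega_{ij}=0\}$ is the conditional mutual information $-\frac12\log(1-r_{ij}^2)$. So $\mathcal K\to\infty$ for every $K$, and the second prior puts mass tending to one on $\{\mathcal K\ge\rho\}$. This proves the first assertion.

*Step 3: the bound on the threshold.* We first construct vectors whose symmetrized products over the pairs are linearly independent. Start from $\mathcal S_0=\mathcal S$. Given $\mathcal S_l$ with $k_l\ge1$ pairs, discard the vertices that lie in more than $\sqrt{k_l}$ of them, together with their pairs. There are fewer than $2\sqrt{k_l}$ such vertices.

Color the vertices independently and uniformly with $\lceil9\sqrt{k_l}\,\rceil$ colors. Call a surviving pair *bad* if another surviving pair receives the same multiset of colors. Counting intersecting and disjoint pairs separately, this has probability at most $2/9+2/81<1/4$. Fix a coloring with at most $k_l/4$ bad pairs, and let these form $\mathcal S_{l+1}$. Continue until no pair remains.

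We have $\sum_l\sqrt{k_l}\le2\sqrt k$. So the set $A$ of vertices never discarded has at least $p-4\sqrt k$ elements. Let $\mathcal S'$ consist of the pairs of $\mathcal S$ inside $A$. For $i\in A$, concatenate the indicator vectors of its colors into a vector $u_i$, of dimension at most $20\sqrt k$.

The matrices $u_iu_j^T+u_ju_i^T$, $\{i,j\}\in\mathcal S'$, are linearly independent. Indeed, if a dependency is supported on $\mathcal S_l$, its $l$th diagonal block shows that it is supported on $\mathcal S_{l+1}$.

Next we enforce orthogonality by a sequential construction, in the manner of Lovász, Saks and Schrijver (1989). Each vertex lies in at most $\Delta=\lfloor\sqrt k\rfloor$ pairs of $\mathcal S'$. Choose $u_i'\in\mathbb R^{2\Delta}$ successively, so that any $\Delta$ of the chosen vectors are linearly independent and
$$u_i'^Tu_j'=-u_i^Tu_j\quad\text{for }\{i,j\}\in\mathcal S'.$$
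This is possible. At each step the equations define an affine space of dimension at least $\Delta$, and we need to avoid only finitely many spaces of smaller dimension.

Let $V$ have rows $(u_i,u_i')$, expressed in an orthonormal basis of their span. It has full column rank $r$, with $1\le r\le22\sqrt k$. The equations $(VQV^T)_{ij}=0$, $\{i,j\}\in\mathcal S'$, in a symmetric matrix $Q$ are linearly independent and are solved by $Q=I_r$. Therefore they have a positive definite solution for every $V'$ close to $V$.

If $1\le n\le p-26\sqrt k$, there is an $n\times|A|$ matrix $X_0$ of rank $n$ with $X_0V=0$. For $X_A$ close to $X_0$, obtain $V'$ by projecting the columns of $V$ onto $\ker X_A$. Then $V'QV'^T$, padded with zeros, satisfies (A.10). Thus the maximum likelihood estimator fails to exist on an open set. $\square$

*Proof of Theorem 3.3.* Theorem 3.1(i), applied to $\phi^*_\alpha$, gives the upper bound in (3.1). Theorem 3.2 gives $n^*>p-26\sqrt k$. Since $\sqrt k\le n_0$, these two bounds prove (i). Theorems 2.2 and 3.1(ii), applied at a level slightly below $\alpha$, give the upper bound in (ii). Two lower bounds remain.

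*A prior.* Let $R$ be symmetric, with independent uniform signs on $\mathcal S$ and zeros elsewhere. Condition on the event $\mathcal E=\{\|R\|\le C_0\sqrt q\}$. Hoeffding's inequality and a net of the sphere give $\mathsf P(\mathcal E^c)\le2\cdot9^q\exp(-cC_0^2q)$. We take $C_0$ large. Put
$$\kappa^2=\frac{3C_0^2q}{n_0\sqrt k},\qquad \epsilon^2=\frac{2(1+\kappa)\rho}{k},\qquad\Sigma=I+\epsilon R,$$
and suppose that $\kappa\le1/2$. Then $\|\epsilon R\|\le\kappa$. Since $R\perp\mathcal L$, the infimum defining $\mathcal K(\Sigma)$ is attained at $K=I$. Hence
$$\mathcal K(\Sigma)=-\tfrac12\log\det(I+\epsilon R)\ge\frac{|\epsilon R|_F^2}{4(1+\kappa)}=\rho.$$

Let $L$ be the likelihood ratio of this mixture with respect to $\Sigma=I$. For an independent copy $R'$ of $R$, the Gaussian integral gives $\mathsf E_IL^2=\mathsf E\det(I-\epsilon^2RR')^{-n/2}$. The power series of the logarithm gives
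$$-\log\det(I-\epsilon^2RR')\le\epsilon^2\operatorname{tr}(RR')+\epsilon^4|RR'|_F^2\le\epsilon^2\operatorname{tr}(RR')+2k\epsilon^2\kappa^2.$$
Removing the conditioning and using $\cosh x\le\exp(x^2/2)$, we obtain
$$\mathsf E_IL^2\le\mathsf P(\mathcal E)^{-2}\exp\Big\{\frac{2(1+\kappa)^2n^2}{n_0^2}+\frac{9C_0^2nq}{n_0^2}\Big\}. \tag{A.11}$$

*The bound $n^*\ge c(p+n_0)$.* If $n_0\le p/52$, Theorem 3.2 gives $n^*>p/2$. Otherwise $q\le p<52n_0$. Together with $q\le2k$, this gives $\kappa^2\le C/\sqrt{n_0}$. If $n_0$ is below a suitable constant, the claim follows from $n^*\ge1$.

In the remaining case $\kappa\le1/2$. For $n\le cn_0$ with $c$ small, (A.11) gives $\mathsf E_IL^2\le1+(1-\alpha-\gamma)^2$. The total variation distance between the mixture and the null law is then less than $1-\alpha-\gamma$, so no test meets both error requirements.

*The lower bound in (ii).* Fix $0<s<z_\alpha+z_\gamma$ and take $n-p=\lfloor sn_0/\sqrt2\rfloor$.

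We first remove the $p-q$ variables that do not appear in $\mathcal S$. Let them be standard Gaussian. Give the regression coefficients of the other $q$ variables on them independent $N(0,\tau^2)$ priors. This affects neither $H_0$ nor $\mathcal K$. Conditionally on the regressors, rotate the sample so that only $p-q$ rows involve these coefficients. As $\tau\to\infty$, the total variation distance between the laws of those rows under any two fixed residual covariance matrices tends to zero. The other $n-p+q$ rows form an independent sample with the residual covariance. Our prior has finite support, so it suffices to treat dimension $q$ with sample size $n-p+q\sim sn_0/\sqrt2$.

In this problem $\kappa\to0$ and $\mathsf P(\mathcal E)\to1$, and (A.11) gives $\limsup\mathsf E_IL^2\le\exp(s^2)$. We identify $L$ by matching this second moment, a device familiar from Janson (1995).

Let $Y=T/\hat\sigma$. Under the null, $Y\Rightarrow N(0,1)$ by Theorem 2.2. Under the mixture, Theorem 3.1(ii), used at every level, gives $\liminf\mathsf P(Y>y)\ge\Phi(s-y)$ for all $y$. The function $\ell_b(y)=\min\{\exp(sy-s^2/2),b\}$ is bounded and nondecreasing. Therefore, with $G\sim N(0,1)$,
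$$\limsup\mathsf E_I\{L-\ell_b(Y)\}^2\le\exp(s^2)-2\mathsf E\ell_b(G+s)+\mathsf E\ell_b(G)^2.$$
The right side tends to zero as $b\to\infty$. It follows that $L$ converges in law to $\exp(sG-s^2/2)$, and it is uniformly integrable.

By the Neyman–Pearson lemma, the average power of any test of size at most $\alpha$ is at most $\Phi(s-z_\alpha)+o(1)$, which is eventually below $1-\gamma$. Letting $s\uparrow z_\alpha+z_\gamma$ completes the proof. $\square$

## APPENDIX B: AUXILIARY LEMMAS

**Lemma B.1.**

*(a) (Pisier (1986).) Let $G$ be a standard Gaussian vector. If $F(G)$ is integrable and $F$ is $C^1$ outside an algebraic set of codimension at least two, then*
$$\mathsf E|F(G)-\mathsf EF(G)|\le\sqrt{\pi/2}\;\mathsf E|\nabla F(G)|.$$

*(b) (Brascamp and Lieb (1976).) For a density proportional to $\exp(-U)$ on an open convex set, with $\nabla^2U\succ0$, every square integrable $C^1$ function $F$ satisfies*
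$$\operatorname{Var}F\le\mathsf E\{\nabla F^T(\nabla^2U)^{-1}\nabla F\}.$$

*(c) (Stein's bound; Nourdin and Peccati (2012), Chapter 3.) If $\mathsf EYF(Y)=\mathsf E\Gamma F'(Y)$ for all $C^1$ functions $F$ with bounded derivative, then $d_{TV}(Y,N(0,1))\le2\mathsf E|\Gamma-1|$.*

The exceptional set in (a) is harmless. Pisier's proof integrates along the arc $G\cos\omega+G'\sin\omega$, which avoids that set almost surely. In Lemma A.3 it is the set of rank-deficient data matrices.

**Lemma B.2.** *Let $S\sim W_p(n,I)$ and $\nu=n-p\ge4$. For symmetric $A$, $u\ge1$ and $l\ge1$,*
$$\mathsf E\operatorname{tr}(S^{-1}AS^{-1}A)=\frac{(\nu-1)|A|_F^2+(\operatorname{tr}A)^2}{\nu(\nu-1)(\nu-3)},$$
$$\mathsf P\Big(\|S^{-1}\|^{1/2}\ge\frac{3u\sqrt n}{\nu+1}\Big)\le u^{-(\nu+1)},\qquad \mathsf E\|S\|^l\le C_ln^l .$$

The first formula is from von Rosen (1988). The second follows from Halko, Martinsson and Tropp (2011), Proposition 10.4. The third is the standard bound for the norm of a Gaussian matrix.

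**Lemma B.3.** *Let $\mu$ be a probability measure with a continuous density on a smooth manifold. Let $F_s$ and $F$ map the manifold into a Euclidean space, with $F_s\to F$ locally in $C^1$. If $F$ is a submersion $\mu$-almost everywhere, then $\mu\circ F_s^{-1}\to\mu\circ F^{-1}$ in total variation.*

*Proof.* Up to arbitrarily small mass, a partition of unity writes $\mu$ as a finite sum of measures with continuous densities, each supported in a small coordinate ball on which $F$ is a submersion. On such a ball, append coordinates to $F$ to make it a diffeomorphism. The same coordinates make $F_s$ a diffeomorphism for small $s$. By the change of variables formula the image densities converge pointwise, and by Scheffé's lemma they converge in $L^1$. Dropping the appended coordinates cannot increase total variation distance. $\square$
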